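# Optimal Centers for Dunn's Fuzzy Criterion Are Asymptotically Hexagonal for Regular Planar Densities

Claude

*Autonomous unpublished manuscript*

## Abstract

Dunn's fuzzy least squared error criterion (fuzzy $k$-means with exponent $m=2$) is studied as the number $k$ of centers tends to infinity. The data have a fixed planar density, Hölder continuous and bounded away from zero on a bounded open set with mildly regular boundary, and zero elsewhere. We prove that globally optimal centers crystallize: seen from all but a vanishing fraction of the centers, the rescaled configuration approaches a hexagonal lattice. We also expand the optimal value through relative order $\log\log k/(\log k)^2$, the order at which the lattice is selected. The optimal memberships become completely fuzzy: their partition coefficient is asymptotic to $1/\log k$ for every such density. These conclusions hold in probability for independent samples of size at least $k(\log k)^7$. They also hold in dimensions $d=8$ and $24$, with exponent $m=1+2/d$ and the $E_8$ and Leech lattices. The proof uses the universal optimality theorems for the three lattices; the planar one is a 2026 preprint.

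## 1. Introduction

Fuzzy $k$-means was introduced by Dunn [1] and extended to general exponents $m>1$ by Bezdek [2]. Dunn's exponent $m=2$ remains the customary choice, and his criterion reappears in the $k$-harmonic means method [3]. Dunn wanted optimal partitions to be nearly hard when the data consist of $k$ compact well-separated clusters, and markedly fuzzy otherwise. He supported this with planar experiments and left it unproved. He also observed that a computed grouping reflects the method as well as the data. Our concern is with the case in which the data supply no grouping at the relevant scale. What structure does the criterion then impose, and how fuzzy is the result?

For hard $k$-means the structural question is classical. Zador [4] found the order of the optimal error for a fixed density as $k\to\infty$. In the plane, Fejes Tóth [5] showed that hexagons are asymptotically optimal, and Gruber [6] showed that optimal configurations are asymptotically hexagonal. In higher dimensions the corresponding conjecture of Gersho [7] is, as far as we know, open; see [8] for a recent local result. For the fuzzy criterion there are results on complexity and approximation [9], but we know of no counterpart to the hexagon theorem.

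The classical planar proof estimates one Voronoi cell at a time. This is not possible for Dunn's criterion, which after elimination of the memberships reads

$$F(V)=\int \frac{f(x)\,dx}{\sum_{j=1}^k|x-v_j|^{-2}} .$$

Here every dyadic range of distances, from the spacing of the centers to the diameter of the data, contributes comparably to the denominator.

We show that global minimizers of $F$ are nevertheless asymptotically hexagonal for every *regular* density $f$ (Sect. 2). With $L=\log k$,

$$\min F=\frac{\left(\int\sqrt f\right)^2}{\pi kL}\left[1-\frac{\log L+H}{L}+2(H+E)\frac{\log L}{L^2}+o\!\left(\frac{\log L}{L^2}\right)\right],$$

where $H$ is an explicit functional of $f$ and $E$ is a constant of the hexagonal lattice (Theorem 3). The partition coefficient of the optimal memberships is asymptotic to $1/L$ (Theorem 4), which answers Dunn's question about fuzziness in this regime. Both results extend to large finite samples (Theorem 5). The same proof gives a fuzzy counterpart of Gersho's conjecture in dimensions $d=8$ and $24$, at the exponent $m=1+2/d$.

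Our main external input is the universal optimality of the three lattices for pair energies. It was conjectured by Cohn and Kumar [10], and proved in [11] for $d=8,24$ and in the preprint [12] for $d=2$. Petrache and Serfaty [13] used superposition of Gaussians to pass from this property to Coulomb and Riesz energies. We borrow that idea, and the use of averaged local limits from [14]. The pair energy which emerges here is the critical Riesz energy discussed in [15]. The new step is the reduction of the nonlinear, many-center functional $F$ to this pair energy, without any prior control on the spacing of the centers (Sect. 5).

The results are asymptotic, and the distinguishing term decays very slowly. They concern global minimizers and near minimizers at $m=1+2/d$ only. We do not claim that Dunn's iteration finds these minimizers.

## 2. Regular Densities and Crystalline Configurations

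Throughout, $d\in\{2,8,24\}$, $a=2/d$, $m=1+a$ and $L=\log k$. The hexagonal, $E_8$ or Leech lattice, scaled to covolume one, is denoted by $\Lambda$. We write $D(v,r)$ for the open ball, $\omega$ for the volume of $D(0,1)$, and

$$K(z)=\frac1{\omega|z|^d}.$$

**Definition 1.** A probability density $f$ on $R^d$ is *regular* if there are a bounded open set $\Omega$ and $\alpha\in(0,1]$ such that

1. $f$ vanishes off $\Omega$;
2. on $\Omega$, $f$ is $\alpha$-Hölder continuous and has a positive infimum;
3. the $t$-neighborhood of $\partial\Omega$ has volume $O(t^\alpha)$ as $t\to0$.

The set $\Omega$ need not be convex or connected. Fix a regular $f$ and put

$$Z=\int f^{1/m},\qquad \rho=f^{1/m}/Z\quad\text{on }\Omega .$$

Extend $\rho$ to an $\alpha$-Hölder function on $R^d$ lying between two positive constants. Let $\delta(x)$ be the distance from $x$ to $R^d\setminus\Omega$, and let $\ell=1+\log^+(1/\delta)$. For $v\in\Omega$ define

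$$W(v)=\log\big(\omega r^d\rho(v)\big)+\int_{\Omega\setminus D(v,r)}K(x-v)\,dx,\qquad H=\int_\Omega W\rho . \tag{1}$$

Here $0<r\le\delta(v)$, and the value does not depend on $r$. For fixed $r_0>\operatorname{diam}\Omega$, the function $W-\log\rho$ is a constant minus the integral of $K(x-v)$ over $D(v,r_0)\setminus\Omega$. Hence

$$|W|\le C\ell,\qquad |\nabla(W-\log\rho)|\le C/\delta . \tag{2}$$

For a lattice $\Gamma$ of covolume one put

$$E(\Gamma)=\lim_{y\to\infty}\Big[\sum_{z\in\Gamma,\ 0<\omega|z|^d\le y}K(z)-\log y\Big],\qquad E=E(\Lambda).$$

The limit exists because the sum has $y+O(y^{1-1/d})$ terms.

Given centers $V=(v_1,\dots,v_k)$, the *view from $v_j$* is the multiset

$$Y_j=\big\{(k\rho(v_j))^{1/d}(v_i-v_j):1\le i\le k\big\}.$$

**Definition 2.** A sequence of configurations, one for each $k$, *crystallizes* if the following holds for every $\varepsilon>0$ and every $r>0$ which is not the length of a vector of $\Lambda$. For all but $o(k)$ indices $j$, there are an orthogonal map $O_j$ and a bijection from $Y_j\cap D(0,r)$ to $O_j\Lambda\cap D(0,r)$ which moves each point by less than $\varepsilon$.

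For a multiset $Y$ and $\mu>0$ let

$$g_\mu(Y)=\sum_{y\in Y}\exp(-\pi\mu^a|y|^2).$$

We use universal optimality in the following form.

**Theorem A** ([11] for $d=8,24$; [12] for $d=2$). Let $P\subset R^d$ be a periodic set with $p$ points per unit volume. For every $\mu>0$, the average of $g_\mu(P-y)$ over the points $y\in P$ in one period is at least $g_\mu(p^{-1/d}\Lambda)=g_{\mu/p}(\Lambda)$.

## 3. The Fuzzy Least Square Approximation Problem

The problem is to minimize

$$J(u,V)=\sum_{j=1}^k\int u_j(x)^m|x-v_j|^2f(x)\,dx$$

over all centers $V$ and all memberships $u_j\ge0$ with $\sum_j u_j=1$. For fixed $V$ the optimal $u_j(x)$ is proportional to $|x-v_j|^{-d}$ [1], [2]. Put

$$s_v(x)=\frac{K(x-v)}{kL\rho(x)},\qquad s_j=s_{v_j},\qquad s=\sum_js_j .$$

Then $u_j=s_j/s$, and

$$F(V)=\min_uJ(u,V)=\frac{Z^m}{(\omega kL)^a}\,I(V),\qquad I(V)=\int_\Omega\rho\,s^{-a}. \tag{3}$$

A sequence of configurations is *nearly optimal* if $F(V)\le\big(1+o(L^{-2}\log L)\big)\min F$.

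We shall use the concave functions

$$h(t)=1-(1+t)^{-a},\qquad\psi(t)=1-(1+t)^{-m},$$

which satisfy $h'=a(1-\psi)$, and the quantities

$$\kappa=\lim_{y\to\infty}\Big[\frac1a\int_0^yh(1/t)\,dt-\log y\Big],\qquad I_0=1-a\,\frac{\log L+\kappa+H}{L}.$$

For $d=2$ we have $\kappa=0$.

The kernel is a superposition of Gaussians: $K(z)=\int_0^\infty\exp(-\pi\mu^a|z|^2)\,d\mu$. Let $M(z)$ be the same integral over $0<\mu<1$. Then

$$c(1+|z|)^{-d}\le M\le\min(1,K),\qquad|\nabla M|\le C(1+|z|)^{-d-1}, \tag{4}$$

and $K-M\le Ce^{-\pi|z|^2}$ for $|z|\ge1$. With

$$e_\lambda(x,v)=\exp\big(-\pi(\lambda\rho(x))^a|x-v|^2\big)$$

we have

$$\int_0^\infty e_\lambda\,d\lambda=kLs_v(x),\qquad\int_0^te_\lambda\,d\lambda=tM\big((t\rho(x))^{1/d}(x-v)\big). \tag{5}$$

Fix parameters $T\ge T_0$ and $N\ge1$, where $T_0$ is large and depends only on $f$. Unless otherwise stated, positive constants $C,c$ may depend on $f,T,N$, and asymptotic notation refers to $k\to\infty$ with these fixed.

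Splitting (5) at $\lambda=kT$ gives a near part and a far part, $s_v=A_v+B_v$:

$$A_v(x)=\frac1LU\big((k\rho(x))^{1/d}(x-v)\big),\qquad B_v(x)=\frac1{kL}\int_0^{kT}e_\lambda\,d\lambda\le\frac TL,$$

where $U(y)=\int_T^\infty\exp(-\pi\mu^a|y|^2)\,d\mu$. We abbreviate $A_j=A_{v_j}$ and $A=\sum_jA_j$, and likewise for $B$. Since $K-T\le U\le K$ and $U$ has Gaussian decay,

$$\int\psi(U/L)\,dy=(m+o(1))\frac{\log L}L,\qquad\int_{|y|>1/\log L}(1+|y|^2)\,\psi(U/L)\,dy=o\Big(\frac{\log L}L\Big). \tag{6}$$

The boundary is handled by the cutoff

$$w=\min(1+\delta^{-\alpha/2},L^2),\qquad\chi=1-w/L^2 .$$

Thus $\chi=0$ wherever $\delta\le L^{-4/\alpha}$, and there we interpret $\chi W$ as zero. By Definition 1, $\int_\Omega w\ell\le C$.

**Lemma 1.** The following estimates are uniform in $v\in R^d$.

a. If $\delta(v)\ge k^{-1/(2d)}$, then $\ \frac{kL}a\int_\Omega\rho\,h(s_v)=L+\log L+\kappa+W(v)+O(k^{-c})$.

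b. $\ \frac{kL}a\int\chi\rho\,h(s_v)\le\chi(v)\big(L+\log L+\kappa+W(v)\big)+Cw(v)L^{-2}\log L$.

c. $\ kL\int\chi W\rho\,B_v=L\chi(v)W(v)+O\big(\log^2(2w(v))\big)$.

*Proof.* Put $p=(kL/a)\rho\,h(s_v)$ and $q=kL\rho B_v$. Both are at most $K(x-v)$.

a) Let $r=k^{-1/(2d)}$. Outside $D(v,r)$ we have $p=(1+O(k^{-1/2}))K(x-v)$. Inside, replacing $\rho(x)$ by $\rho(v)$ changes $p$ by a factor $1+O(r^\alpha)$. The substitution $t=kL\rho(v)\omega|x-v|^d$ then gives $\log(kL\rho(v)\omega r^d)+\kappa+O(k^{-c})$ for the inner integral. Now use (1).

b) Let $\varphi=\chi W$ and $r=(2w(v))^{-C_1}$. If $C_1$ is large enough, then

$$|w(x)-w(v)|+|\varphi(x)-\varphi(v)|\le C(|x-v|/r)^\alpha\quad\text{on }D(v,r). \tag{7}$$

Indeed, if $\delta(v)\le\frac12L^{-4/\alpha}$, both functions are constant on this ball. Otherwise $\delta\ge\frac14w(v)^{-2/\alpha}$ on the ball, and (2) bounds their Hölder constants by $C$ times a fixed power of $w(v)$.

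By (7), the ball contributes at most $C/L^2$ to $\int_\Omega(\chi-\chi(v))p$. Outside it, $\chi-\chi(v)\le w(v)/L^2$ and $\int_{\Omega\setminus D(v,r)}p\le C\log L$. Part a applies whenever $\chi(v)>0$, and the claim follows.

c) Keep $r$ as in b). We have $q\le Ck$, and $K(x-v)-q$ has integral $O(1)$ outside $D(v,k^{-1/d})$. Hence $\int_{D(v,r)}q=L+O(\log(1/r))$. Together with (7) and $|\varphi(v)|\le C\log(1/r)$, this gives

$$\int_{D(v,r)}\varphi q=L\varphi(v)+O(\log^2(1/r)).$$

The remaining integral is bounded by $C\int_{\Omega\setminus D(v,r)}\ell(x)K(x-v)\,dx$. Where $\delta\ge r^{2d/\alpha}$ we have $\ell\le C\log(1/r)$, so this region contributes $O(\log^2(1/r))$. On the rest, $K\le Cr^{-d}$ and $\ell$ has integral $O(r^{2d}\log(1/r))$. QED

## 4. Estimate I: Lattice Configurations

**Theorem 1.** For every lattice $\Gamma$ of covolume one,

$$\min I\le I_0+am\big(H+E(\Gamma)+o(1)\big)\frac{\log L}{L^2}.$$

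*Proof.* Take a grid of cubes of side $r=k^{-1/(2d)}$, and keep the cubes $Q$ on which $\delta\ge r$. Scale $\Gamma$ to density $k(1-k^{-1/(4d)})\min_Q\rho$, and place centers at those of its points which lie in $Q$ at distance at least $k^{-1/d}$ from $\partial Q$.

The number of centers in $Q$ lies between $(1-O(k^{-c}))k\int_Q\rho$ and $k\int_Q\rho$. So there are at most $k$ centers, and adding more cannot increase $I$. They are $ck^{-1/d}$-separated. By (2) and Lemma 1a,

$$\int_\Omega\rho\Big(1+a-\sum_ih(s_i)\Big)=I_0+O(k^{-c}). \tag{8}$$

In the layer $\delta<L^{-3/\alpha}$, both $s^{-a}$ and the integrand of (8) are $O(L)$. This layer has volume $O(L^{-3})$ and may be ignored.

Let $x\in\Omega$ lie outside the layer. Its nearest center $v_j$ is within distance $Ck^{-1/d}$. Define $\Delta(x)$ by $s=s_j+1+\Delta/L$. Counting lattice points cube by cube, we find that for $k^{-1/d}\le t\le\delta(x)/2$ the ball $D(x,t)$ contains

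$$k\rho(x)\omega t^d\Big(1+O\big(t^\alpha+k^{-c}+t^{-1}k^{-1/d}\big)\Big) \tag{9}$$

centers. For larger $t$ it contains at most $Ckt^d$. Partial summation gives $|\Delta|\le C\ell$. Taylor's formula and $h(t)\le at$ now yield

$$s^{-a}\le1+a-\sum_ih(s_i)+a\psi(s_j)\frac\Delta L+C\frac{\ell^2}{L^2}. \tag{10}$$

It remains to integrate the term containing $\psi$. Suppose that $v_j$ lies in a fixed compact subset of $\Omega$, at distance at least $2t_0$ from the boundary of its cube, where $t_0=k^{-3/(4d)}$. Let $|x-v_j|\le k^{-1/d}/\log L$. The other centers within distance $t_0$ of $v_j$ contribute

$$\log(k\rho(v_j)\omega t_0^d)+E(\Gamma)+o(1)$$

to $L+\Delta(x)$. For distances between $t_0$ and a small fixed $\varepsilon$ use (9), and for larger distances use convergence of Riemann sums. Letting $\varepsilon\to0$, we obtain, uniformly,

$$\Delta(x)=E(\Gamma)+W(v_j)+\frac1{\rho(v_j)}\int_\Omega K(y-v_j)\big(\rho(y)-\rho(v_j)\big)dy+o(1).$$

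The third term has mean zero against $\rho$ on $\Omega$, by antisymmetry.

The integral of $\rho\psi(s_j)$ over the ball about $v_j$ of radius $k^{-1/d}/\log L$ is $(m+o(1))\log L/(kL)$. The same is true for radius $Ck^{-1/d}$. The sum of $\ell(v_j)/k$ over the excluded centers is asymptotically as small as we please if the compact set is large. Hence the $\psi$ term in (10), integrated against $\rho$, equals $am(H+E(\Gamma)+o(1))L^{-2}\log L$. Combine this with (8). QED

## 5. Estimate II: Arbitrary Configurations

For an arbitrary configuration, centers may be crowded together at any scale, and the expansion (10) is not available. We replace $B-1$ by a bounded minorant, constructed one scale at a time. Put

$$b_\lambda(x)=\frac\lambda k\sum_ie_\lambda(x,v_i),\qquad\text{so that}\qquad B=\frac1L\int_0^{kT}b_\lambda\frac{d\lambda}\lambda,\qquad b_{\mu k}(v_j)=\mu\,g_\mu(Y_j).$$

Let

$$R(b)=\frac{(b-1)^2}{b+1},\qquad\theta(b)=b-1-R(b)=\frac{2(b-1)}{b+1}.$$

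The function $\theta$ is increasing and 1-Lipschitz in $\log b$. Also $|\theta|\le2$, $\theta^2\le4R$ and $\theta(b)\ge1-1/b$. Define

$$\xi=\int_0^Tb_\lambda\frac{d\lambda}\lambda,\qquad\zeta=\int_{1/T}^T\min\Big(\frac{b_{\mu k}}\mu,N\Big)d\mu,$$

$$L\Theta=\xi+\int_T^{k/T}\theta(b_\lambda)\frac{d\lambda}\lambda+\zeta-2\log T. \tag{11}$$

Then $0\le\xi\le T$ and $0\le\zeta\le NT$, so $|\Theta|\le3$ for large $k$.

**Lemma 2.** For large $k$, every configuration satisfies, at each point which is not a center,

$$s^{-a}\ge1+a-\sum_jh(s_j)+\Big[a\Big(\Theta-\frac TL\Big)-3\cdot\mathbf 1_{\{\Theta>1/3\}}\Big]\sum_j\psi(A_j)+cR(B)-C\sum_jB_j^2-\frac C{L^2}.$$

*Proof.* Put $\Xi=B-1-\Theta$. By (11),

$$\Xi\ge\frac1L\int_T^{k/T}R(b_\lambda)\frac{d\lambda}\lambda\ge0 .$$

Cauchy–Schwarz gives $|\Theta|\le2\sqrt\Xi+C/L$. Since $R(B)\le\min(|B-1|^2,|B-1|)$, separate consideration of $\Xi\le1$ and $\Xi>1$ gives

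$$R(B)\le18\,\Xi+C/L^2. \tag{12}$$

Expand $(A+B)^{-a}$ about $B=1$:

$$s^{-a}=1-h(A)-a(B-1)+a\psi(A)\Theta+\big[a\psi(A)\Xi+\text{remainder}\big].$$

The remainder is nonnegative by convexity. If $A\le1$, it is at least $cR(B)$, because the second derivative is bounded below for $B\le3$. If $A>1$, then $\psi(A)\ge\frac12$ and (12) applies. In both cases the bracket is at least $cR(B)-C/L^2$.

Next put $\sigma=\sum h(A_j)-h(A)$ and $\nu=\sum\psi(A_j)-\psi(A)$. The functions $h$, $\psi$ and $(m+1)h-a\psi$ are concave and vanish at zero, so they are subadditive. Therefore $0\le a\nu\le3\sigma$. It follows that $\sigma-a\nu\Theta$ is nonnegative when $\Theta\le1/3$, and is always at least $-3\sum\psi(A_j)$. This allows us to replace $h(A)$ and $\psi(A)$ by the corresponding sums, at the cost of the indicator term.

Finally, $h'=a(1-\psi)$ and $B_j\le T/L$ give

$$h(A_j)+aB_j\le h(s_j)+a\psi(A_j)\,T/L+CB_j^2 .$$

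Summing over $j$ completes the proof. QED

The next lemma will control the middle term of (11) on average over the centers. It is a Gaussian analogue of the Caro–Wei inequality for graphs.

**Lemma 3.** Let $\gamma=\alpha/(4d)$. There is a constant $C_0$, depending only on $f$, such that for every configuration and every $\lambda\ge T_0$,

$$\frac1k\sum_{j:\,v_j\in\Omega}\frac1{b_\lambda(v_j)}\le1+C_0\lambda^{-\gamma}.$$

*Proof.* Constants in this proof depend only on $f$. Partition space into cubes of side $\lambda^{-1/(2d)}$. Fix a cube $Q$ and put $t=\lambda\sup_Q\rho$. With indices restricted to the centers in $Q$, set

$$e_{ij}=\exp(-\pi t^a|v_i-v_j|^2),\qquad n_j=\sum_ie_{ij},\qquad P=\sum_j\frac1{n_j}.$$

Then $b_\lambda(v_j)\ge\lambda n_j/k$. Since $2/(n_in_j)\le n_i^{-2}+n_j^{-2}$, we have $\sum_{i,j}e_{ij}/(n_in_j)\le P$.

Let $\phi$ be the centered Gaussian density with $\phi*\phi(z)=t\exp(-\pi t^a|z|^2)$. Let $Q^+$ be the $\lambda^{-3/(4d)}$-neighborhood of $Q$. It carries all but $C\lambda^{-1/(4d)}$ of the mass of each $\phi(\cdot-v_j)$, and $|Q^+|\le(1+C\lambda^{-1/(4d)})|Q|$. By Cauchy–Schwarz on $Q^+$,

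$$tP\ge\int\Big(\sum_j\frac{\phi(x-v_j)}{n_j}\Big)^2dx\ge\big(1-C\lambda^{-1/(4d)}\big)\frac{P^2}{|Q|}.$$

Thus $Q$ contributes at most $(1+C\lambda^{-1/(4d)})|Q|\sup_Q\rho$ to the left side of the lemma. The sum of $|Q|\sup_Q\rho$ over the cubes meeting $\Omega$ is at most $1+C\lambda^{-\alpha/(2d)}$. QED

Now define

$$\mathcal R=\int\chi\rho\,R(B),\qquad\mathcal G=\int_{1/T}^T\Big[\frac1k\sum_j\min\big(g_\mu(Y_j),N\big)-g_\mu(\Lambda)\Big]d\mu .$$

**Theorem 2.** If a sequence of configurations satisfies $I(V)\le1+o(1)$, then the following hold.

a. The empirical distribution of the centers converges weakly to $\rho\mathbf 1_\Omega\,dx$.

b. There are numbers $\varepsilon_T$, depending only on $f$ and $T$ and tending to zero as $T\to\infty$, such that

$$I(V)\ge I_0+c\mathcal R+am\big(H+E+\mathcal G-\varepsilon_T-o(1)\big)\frac{\log L}{L^2}.$$

*Proof.* We integrate Lemma 2 against $\chi\rho$. Write

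$$\Pi=\frac1k\sum_j\big(1-\chi(v_j)\big)=\frac1{kL^2}\sum_jw(v_j),\qquad S=\sum_j\int\chi\rho\,\psi(A_j)\Big(\Theta-\frac TL\Big).$$

*Step 1: the set where $\Theta>1/3$.* Let $B'\le B$ be the part of $B$ with $\lambda\le k^{19/20}$. Using $\theta(b)\le b-1$ below this value and $\theta\le2$ above it, we get $\Theta\le B'-\frac{17}{20}+o(1)$.

Partition space into cubes of side $r=k^{-39/(40d)}$. Suppose $Q$ contains a point with $\chi>0$ and $\Theta>1/3$. By (4) and (5), $B'$ varies by a factor $1+o(1)$ on the concentric cube $5Q\subset\Omega$. Hence $B\ge1.1$ on $5Q$, and so $R(B)\ge cB$ there. Each center in $3Q$ has

$$\int_{5Q}\rho B_j\ge\frac{\log(kr^d)-C}{kL}\ge\frac ck,\qquad\int\rho\,\psi(A_j)\le\frac{C\log L}{kL}.$$

For centers outside $3Q$, $A_j$ is smaller on $Q$ than every power of $1/k$. Also $\chi$ varies by $O(k^{-c})$ on $5Q$. Summing over these cubes, whose enlargements have bounded overlap, gives

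$$\int_{\{\Theta>1/3\}}\chi\rho\sum_j\psi(A_j)\le C\frac{\log L}L\,\mathcal R+O(k^{-c}). \tag{13}$$

*Step 2: the one-center terms.* We have $\int\chi\rho=1-O(L^{-2})$ and $\sum_j\int\rho B_j^2=O(L^{-2})$. By Lemma 1b,

$$\int\chi\rho\Big(1+a-\sum_jh(s_j)\Big)\ge I_0+(a-o(1))\Pi-\frac aL\Big[\frac1k\sum_j(\chi W)(v_j)-H\Big]-\frac C{L^2}.$$

By Lemma 1c, the term containing the bracket differs from $-(a/L)\int\chi\rho\,W(B-1)$ by at most

$$\frac C{kL^2}\sum_j\log^2(2w(v_j))\le\frac a4\Pi+\frac C{L^2}.$$

Where $\chi>0$ we have $W/L\to0$ uniformly. So for any fixed $\varepsilon>0$ and large $k$,

$$|W(B-1)|/L\le\varepsilon R(B)+C_\varepsilon W^2/L^2$$

on that set. Choose $\varepsilon$ small and combine these estimates with (13) and Lemma 2. The result is

$$I(V)\ge I_0+c(\Pi+\mathcal R)+aS-C/L^2. \tag{14}$$

Since $S=O(L^{-1}\log L)$, both $\Pi$ and $\mathcal R$ tend to zero. In particular $B\to1$ in $L^1$ on compact subsets of $\Omega$. If $\varphi$ is Lipschitz with compact support in $\Omega$, the argument of Lemma 1c gives

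$$\int\varphi\rho B=\frac1k\sum_j\varphi(v_j)+O(1/L).$$

This proves part a, because $\int_\Omega\rho=1$.

*Step 3: the interaction term.* In the $j$th integral of $S$ substitute $x=x_j(y)=v_j+(k\rho(v_j))^{-1/d}y$. The region $|y|>L$ contributes $O(k^{-c})$ in total. For $|y|\le L$, we may replace $\chi(x)$ and $\rho(x)$ by their values at $v_j$ in the factor $\chi\rho\,\psi(A_j)$, again with total error $O(k^{-c})$. Therefore

$$S=\frac1L\int_{|y|\le L}\psi\Big(\frac{U(y)}L\Big)\Psi(y)\,dy+O(k^{-c}),\qquad\Psi(y)=\frac1k\sum_j\chi(v_j)\big(L\Theta(x_j(y))-T\big). \tag{15}$$

Let $\eta>0$ satisfy $\eta\ge\lambda^{1/d}|x-v|+|x-v|^\alpha$. The inequality

$$|x-v_i|^2\le(1+\eta)|v-v_i|^2+(1+\eta^{-1})|x-v|^2$$

and the Hölder continuity of $\rho$ give

$$b_\lambda(x)\ge e^{-C(\eta+\eta^2)}\,b_{\lambda'}(v),\qquad\lambda'=\lambda e^{C_2\eta}, \tag{16}$$

with $C_2$ depending only on $f$. For $x=x_j(y)$ and $v=v_j$ we can take $\eta=C|y|(\lambda/k)^{1/d}+k^{-c}$, which is independent of $j$. The properties of $\theta$, and Lemma 3 applied at $\lambda'$, then give

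$$\frac1k\sum_j\chi(v_j)\,\theta\big(b_\lambda(x_j(y))\big)\ge-2\Pi-C_0\lambda^{-\gamma}-C(\eta+\eta^2).$$

Integrating against $d\lambda/\lambda$ over $[T,k/T]$, we find for $|y|\le L$ that

$$\Psi(y)\ge\frac1k\sum_j\chi(v_j)(\xi+\zeta)(x_j(y))-2\log T-T-\frac{C_0}\gamma T^{-\gamma}-2L\Pi-C(|y|+|y|^2)-o(1). \tag{17}$$

Now let $|y|\le1/\log L$. By (4) and (5), $\xi(x_j(y))=\xi(v_j)+o(1)$. By (16), with a common $\eta=o(1)$ for all $\lambda\le kT$, we have $\zeta(x_j(y))\ge\zeta(v_j)-o(1)$. The factors $\chi(v_j)$ may be removed because $\Pi\to0$. By part a,

$$\frac1k\sum_j\xi(v_j)\to\xi_T=\int_\Omega\rho(v)\int_\Omega T\rho(x)M\big((T\rho(x))^{1/d}(x-v)\big)\,dx\,dv .$$

For larger $|y|$ use only $\xi,\zeta\ge0$ in (17). Then (6) and (15) yield

$$S\ge m\big(H_T+\mathcal G-o(1)\big)\frac{\log L}{L^2}-C\frac{\log L}L\Pi, \tag{18}$$

where

$$H_T=\xi_T-2\log T-T+\int_{1/T}^Tg_\mu(\Lambda)\,d\mu-\frac{C_0}\gamma T^{-\gamma}.$$

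The last term of (18) is absorbed by $c\Pi$ in (14).

*Step 4: the constant.* It remains to show that $H_T\to H+E$ as $T\to\infty$. Let

$$\kappa'=\lim_{y\to\infty}\Big[\int_{\omega|z|^d\le y}M-\log y\Big].$$

Split the inner integral in $\xi_T$ at radius $T^{-1/(2d)}$, as in Lemma 1a. After subtraction of $\log T$, it tends to $W(v)+\kappa'$ and is bounded in absolute value by $C\ell(v)$, with $C$ independent of $T$. Hence

$$\xi_T-\log T\to H+\kappa'.$$

In the definition of $E$, write

$$K(z)=T^{-1}M(T^{-1/d}z)+\int_{1/T}^\infty\exp(-\pi\mu^a|z|^2)\,d\mu .$$

The first term gives a Riemann sum for the integral of $M$, with error $O(T^{-1/d})$ by (4). Hence

$$\int_{1/T}^\infty\big(g_\mu(\Lambda)-1\big)d\mu-\log T\to E-\kappa'.$$

Adding the last two limits proves the claim. QED

## 6. Crystallization

We first extend Theorem A to the truncated sums in $\mathcal G$.

**Lemma 4.** Suppose the empirical distribution of the centers converges weakly to $\rho\mathbf 1_\Omega\,dx$. There is $N_0(T)$ such that, for $N\ge N_0(T)$ and $\mu\ge1/T$,

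$$\liminf_{k\to\infty}\frac1k\sum_j\min\big(g_\mu(Y_j),N\big)\ge g_\mu(\Lambda).$$

*Proof.* Put $G(p)=p\,g_{\mu/p}(\Lambda)$ and $G(0)=0$. Termwise differentiation shows that $G$ is Lipschitz on $[0,2]$, uniformly in $\mu\ge1/T$. Let $N_0(T)$ be a common Lipschitz constant.

Fix a cube $Q\subset\Omega$. Put $\rho^+=\sup_Q\rho$ and $\bar p=\int_Q\rho/(\rho^+|Q|)$. Call a center good if $g_\mu(Y_j)\le N$, and let $pk\rho^+|Q|$ be the number of good centers in $Q$. The other centers in $Q$ number $(\bar p-p+o(1))k\rho^+|Q|$.

Scale $Q$ and its good centers by $(k\rho^+)^{1/d}$. Repeat them periodically, leaving gaps of width $k^{1/(2d)}$ between the cubes. The density is $p(1-o(1))$, and the Gaussian interaction between different copies is negligible. Theorem A applies, by continuity if some centers coincide. Since $\rho(v_j)\le\rho^+$, it gives

$$\frac1{k\rho^+|Q|}\sum_{v_j\in Q}\min\big(g_\mu(Y_j),N\big)\ge G(p)+N(\bar p-p)-o(1)\ge G(\bar p)-o(1).$$

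Sum over the cubes of a grid which lie in $\Omega$, and then let the mesh tend to zero. QED

We can now prove the main result.

**Theorem 3.** Let $d\in\{2,8,24\}$ and $m=1+2/d$, and let $f$ be regular.

a. As $k\to\infty$,

$$\min F=\frac{Z^m}{(\omega kL)^a}\left[1-a\,\frac{\log L+\kappa+H}L+am\,(H+E)\frac{\log L}{L^2}+o\!\left(\frac{\log L}{L^2}\right)\right].$$

b. Every nearly optimal sequence, and in particular every sequence of global minimizers, crystallizes. Its centers have limiting density $f^{d/(d+2)}/Z$.

*Proof.*

a) For $N\ge N_0(T)$, Lemma 4 and Fatou's lemma give $\liminf\mathcal G\ge0$. Apply Theorem 2, let $T\to\infty$, and compare with Theorem 1 for $\Gamma=\Lambda$.

b) The limiting density is given by Theorem 2a. By part a and Theorem 2b,

$$\limsup_{k\to\infty}\mathcal G\le\varepsilon_T\qquad\text{for all }T\ge T_0,\ N\ge1. \tag{19}$$

Choose the index $j$ uniformly at random. Since $g_\mu$ decreases in $\mu$, (19) shows that the random variables $g_\mu(Y_j)$ are tight for each $\mu>0$. Hence the views $Y_j$ are tight as random counting measures in the vague topology. Let $Y$ be a subsequential limit in law. It suffices to show that $Y$ is almost surely an orthogonal image of $\Lambda$.

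*Distances from the origin.* Tightness of $g_{\mu/2}(Y_j)$ controls the tail of the sum $g_\mu(Y_j)$, so $g_\mu(Y_j)$ converges in law to $g_\mu(Y)$. By Lemma 4, $\mathbb E\,g_\mu(Y)\ge g_\mu(\Lambda)$. Letting $N\to\infty$ in (19) gives

$$\int_{1/T}^T\big[\mathbb E\,g_\mu(Y)-g_\mu(\Lambda)\big]d\mu\le\varepsilon_T .$$

As $T$ is arbitrary, the integrand vanishes for almost every $\mu$. By uniqueness of Laplace transforms,

$$\mathbb E\,\#\big(Y\cap D(0,r)\big)=\#\big(\Lambda\cap D(0,r)\big)\qquad\text{for all }r>0. \tag{20}$$

Let $\mathcal N$ be the set of lengths of nonzero vectors of $\Lambda$. By (20), almost surely the origin is a simple point of $Y$ and every other point has length in $\mathcal N$.

*All mutual distances.* Fix $r,\eta>0$. Call $i$ defective if some other center appears in $Y_i$ at a length which is at most $3r$ and is at distance at least $\eta$ from $\mathcal N$. By the preceding paragraph, $o(k)$ indices are defective along the subsequence.

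Call $j$ crowded if $Y_j$ has more than $n_0$ points in $D(0,3r)$. Since $\rho$ is uniformly continuous, for large $k$ a given center appears in $Y_j\cap D(0,r)$ for at most $n_0$ uncrowded indices $j$. By tightness, the fraction of crowded indices is small when $n_0$ is large. Thus, with probability tending to one, $Y_j\cap D(0,r)$ contains no defective center. It follows that, almost surely, $Y$ is simple and all its mutual distances lie in $\mathcal N$.

*Identification of the lattice.* We adapt the even-lattice argument of Cohn and Elkies [16]; for related uniqueness results see [11], [17]. Rescale so that $\Lambda$ is the even lattice $A_2$, $E_8$ or the Leech lattice, of determinant $3$, $1$ or $1$ respectively. All squared distances in $Y$ are now even integers, and $0\in Y$. By polarization, $Y$ generates an even lattice $\Gamma$, possibly of lower rank.

An even lattice of full rank has determinant at least $1$, and at least $3$ in the plane. Hence the ratio

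$$\frac{\#(\Gamma\cap D(0,r))}{\#(\Lambda\cap D(0,r))}$$

tends to a limit at most $1$ as $r\to\infty$. It is uniformly bounded, because $\Gamma$ is $\sqrt2$-separated. Since $Y\subset\Gamma$, (20) and bounded convergence show that the limit is almost surely $1$. Fatou's lemma then shows that $\Gamma\setminus Y$ almost surely has lower density zero.

Thus $\Gamma$ has full rank and the same determinant as $\Lambda$. If $d=24$, it contains no vector $z$ with $|z|^2=2$, for otherwise $Y+z\subset\Gamma\setminus Y$. Up to isometry, $A_2$ is the only even planar lattice of determinant $3$; $E_8$ is the only even unimodular lattice in $R^8$; and the Leech lattice is the only even unimodular lattice in $R^{24}$ without vectors of squared length $2$ [18]. Therefore $\Gamma$ is isometric to $\Lambda$, and (20) forces $Y=\Gamma$ almost surely. QED

The tolerance in the definition of near optimality is sharp. The configurations of Theorem 1 built from $\Gamma=\mathbb Z^d$ are optimal to relative order $O(L^{-2}\log L)$, and they do not crystallize in the sense of Definition 2.

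## 7. Membership Functions and Finite Data Sets

The usual index of hardness for a fuzzy partition is the partition coefficient [2],

$$PC(V)=\int f\sum_ju_j^2,\qquad u_j=s_j/s .$$

This index equals $1$ for a hard partition and $1/k$ for uniform memberships.

**Theorem 4.** Under the hypotheses of Theorem 3, every nearly optimal sequence satisfies $(\log k)\,PC(V)\to1$. In particular $\int f\max_ju_j\to0$.

*Proof.* Since $\int_0^\infty(1+t)^{-2}dt=1$,

$$kL\int f\Big(\frac{s_v}{1+s_v}\Big)^2\to\frac{f(v)}{\rho(v)} \tag{21}$$

uniformly on compact subsets of $\Omega$. The left side is bounded uniformly over all $v$. The limit is unchanged if the integral is restricted to $D(v,\eta k^{-1/d})$ with $\eta>0$ fixed. By Theorem 2a, the average of the left side over the centers tends to $1$.

Fix a small $\varepsilon>0$. Theorems 2 and 3 give $\mathcal R=O(L^{-2}\log L)$. So the subset of $\Omega$ on which $|B-1|>\varepsilon$ has volume $o(1/L)$. Off this set, $s\ge s_j+B-T/L\ge s_j+1-2\varepsilon$. Hence (21) gives

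$$\limsup L\cdot PC(V)\le(1-2\varepsilon)^{-2}.$$

For the reverse inequality take $\eta$ small. By crystallization, after discarding $o(k)$ indices, each remaining center is at distance at least $ck^{-1/d}$ from every other center, and the balls $D(v_j,\eta k^{-1/d})$ are disjoint and lie in $\Omega$. All but $o(k)$ of these balls contain a point with $B\le1+\varepsilon$. By (4), $B\le1+2\varepsilon$ throughout each such ball.

On these balls the Gaussian decay of $U$ gives $\sum_{i\ne j}A_i\le Cg_1(Y_j)/L$. By tightness this is at most $\varepsilon$ for all but $o(k)$ indices. Then $s\le s_j+1+3\varepsilon$ on the ball, and (21) gives

$$\liminf L\cdot PC(V)\ge(1+3\varepsilon)^{-2}.$$

Let $\varepsilon\to0$. The last assertion follows from $\int f\max_ju_j\le PC(V)^{1/2}$. QED

We finally return to finite data, the setting of [1]. For a sample $X$ of size $n$, let $F_X$ and $PC_X$ be defined as $F$ and $PC$ were, with the average over $X$ in place of integration against $f$. A data point which coincides with one or more centers is assigned wholly to the first of them.

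**Theorem 5.** Under the hypotheses of Theorem 3, let $X$ consist of $n\ge k(\log k)^7$ independent draws from $f$, and let $V$ be a global minimizer of $F_X$. As $k\to\infty$, the following hold in probability: $F_X(V)$ has the expansion of Theorem 3a, $V$ crystallizes, and $(\log k)\,PC_X(V)\to1$.

*Proof.* The optimal centers lie in the closed convex hull of $\Omega$, since projection onto it decreases every distance to the data. For centers in this hull and $x\in\Omega$,

$$0\le(kL)^a\Big(\sum_j|x-v_j|^{-d}\Big)^{-a}\le CL,\qquad0\le\sum_ju_j(x)^2\le1 .$$

Because $d$ is even, the condition that either function exceeds a given level is a Boolean combination of boundedly many polynomial inequalities. These have degree $O(k)$ in the $kd$ coordinates of $V$.

A class defined by boundedly many inequalities of degree at most $q\ge2$ in $p$ real parameters has Vapnik–Chervonenkis dimension $O(p\log q)$ [19]. Both function classes therefore have subgraph dimension $O(kL)$. For a class of subgraph dimension $\nu$ bounded by $b$, the expected supremum of the difference between sample and population means is $O(b\sqrt{\nu/n})$ [20, Theorems 2.6.7 and 2.14.1]. Here this is $O(L^{-2})$ for the normalized criterion and $O(L^{-3})$ for the partition coefficient.

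By Markov's inequality, with probability tending to one,

$$I(V)\le\min I+L^{-2}\sqrt{\log L}.$$

Theorems 3 and 4 apply to every sequence satisfying this inequality, and hence apply uniformly to such configurations. The two deviation bounds then transfer their conclusions from $F$ and $PC$ to $F_X$ and $PC_X$. QED
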